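# On the Value of Learning the Decoder Variance: An Exact Threshold for Sparse VAE Training

Claude

*Autonomous unpublished manuscript*

## Abstract

To reconstruct low-dimensional data losslessly with the fewest latent variables, a Gaussian variational autoencoder (VAE) must send its decoder variance $\gamma$ to zero. Earlier work argued that the resulting unbounded gradients are necessary, and that learning $\gamma$ helps training avoid the bad local minima they create. It did not establish when training succeeds. We settle this question for decoders that gate the columns of a random overcomplete dictionary. Let $\rho$ be the ratio of intrinsic to ambient dimension, and let $\beta$ weight the KL term. We prove that gradient flow with a slowly learned $\gamma$ converges to the optimal sparse representation, for every profile of factor variances within a fixed range, whenever $\beta<1/(1+\rho/2-\sqrt{1-\rho})$. A constant number of training samples suffices. The threshold is exact: above it there are variance profiles on which $\gamma$ stalls and true factors collapse. The standard VAE therefore succeeds up to $\rho=2\sqrt2-2\approx0.83$, and any $\beta\le2/3$ reaches the identifiability limit $\rho=1$. In contrast, freezing $\gamma$ near zero can fail at every $\rho$ from the same initial gates, and smooth penalties with bounded gradients fail beyond $\rho\approx1/2$ on wide dictionaries.

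## 1 Introduction

Consider training samples $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(n)}\in\mathbb R^d$ generated by $r<d$ underlying factors. A VAE [Kingma and Welling, 2014, Rezende et al., 2014] models them using $\kappa$ latent variables with prior $p(\boldsymbol z)=\mathcal N(\boldsymbol 0,I)$, a decoder $\mathcal N(\boldsymbol\mu_x(\boldsymbol z),\gamma I)$, and a Gaussian encoder $q(\boldsymbol z|\boldsymbol x)$ with diagonal covariance. With a weight $\beta>0$ on the KL term [Higgins et al., 2017], the energy is

$$
\mathcal L=\frac1n\sum_{i=1}^n\Big\{\tfrac1\gamma\,\mathbb E_{q(\boldsymbol z|\boldsymbol x^{(i)})}\|\boldsymbol x^{(i)}-\boldsymbol\mu_x(\boldsymbol z)\|^2+d\log\gamma+2\beta\,\mathbb{KL}\big[q(\boldsymbol z|\boldsymbol x^{(i)})\,\|\,p(\boldsymbol z)\big]\Big\}. \tag{1}
$$

The standard VAE has $\beta=1$.

Dai et al. [2021] call a representation *optimal sparse* if it reconstructs the data exactly with as few informative latent dimensions as the decoder permits. They make three points about such representations. Penalties with bounded gradients cannot guarantee them, as a counterexample shows. They are out of reach when $\beta>d/r$, because (1) scales like $(d-\beta r)\log\gamma$ near them. And, experimentally, learning $\gamma$ gives better solutions than fixing it at its final small value. This leaves the practical question open: *when does training actually arrive at an optimal sparse representation?*

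We answer in three parts. Section 2 sets up a decoder family in which the data have exponentially many lossless representations, only one of them optimal. Section 3 contains the main result. As $d\to\infty$ with $r/d\to\rho$, gradient flow with a learned $\gamma$ finds the optimal representation when

$$
\beta<\beta_c(\rho)\triangleq\frac{1}{1+\rho/2-\sqrt{1-\rho}}, \tag{2}
$$

and it can fail whenever $\beta>\beta_c(\rho)$. Section 4 shows what is lost by freezing $\gamma$ or by bounding the gradients. Table 1 summarizes the results.

| Model and training | Range of $\rho=r/d$ with guaranteed recovery |
|---|---|
| VAE with $\gamma$ frozen near zero | none |
| Any fixed smooth penalty with bounded gradient | at most about $1/2$ when $\kappa\gg d$ |
| Standard VAE with learned $\gamma$ | up to exactly $2\sqrt2-2$ |
| $\beta$-VAE with $\beta\le2/3$ and learned $\gamma$ | all $\rho<1$ |

Table 1: Summary of Theorems 2–4 and Proposition 5.

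Most related theory concerns global optima [Dai and Wipf, 2019, Zheng et al., 2022] or settings without bad local minima [Lucas et al., 2019]. Wipf [2023] studies the decoder family used here and rules out bad local minima for a full-covariance encoder, under conditions on the generating coefficients. Koehler et al. [2022] analyze gradient flow for linear VAEs. They show that superfluous singular values of the decoder decay while the parameters stay bounded, but do not determine the number of active latents. For the related sparse Bayesian learning objective, there are results on its maximizer [Khanna and Murthy, 2017], on stepwise algorithms [Ament and Gomes, 2021], and on regular stationary branches in the large-system limit [Xiao and Slock, 2026].

The closest antecedent of our result is numerical. Krzakala et al. [2014], following Drémeau et al. [2012], found that mean-field compressed sensing works poorly with a fixed noise variance and beats convex relaxation once that variance is learned. Also, message passing with James–Stein shrinkage is known to approach $\rho=1$ [Donoho et al., 2013]. Our contribution is a global convergence theorem, with an exact threshold, for descent on the VAE energy itself.

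## 2 Optimal Sparse Representations with a Gated Decoder

### 2.1 Data and Decoder

Let $A\in\mathbb R^{d\times\kappa}$ be a fixed dictionary with unit columns $a_j$. The decoder is $\boldsymbol\mu_x(\boldsymbol z)=A\,\mathrm{diag}[w]\,\boldsymbol z$, where the *gates* $w\in\mathbb R^\kappa$ are trainable. Write $Y=n^{-1/2}[\boldsymbol x^{(1)},\dots,\boldsymbol x^{(n)}]$.

**Definition 1** *Fix $\rho\in(0,1)$, $M>1$ and $\Delta\ge1$, and let $d\to\infty$ with $r/d\to\rho$ and $\kappa/d\to M$. A **random instance** consists of:*

*(i) a dictionary with independent columns, uniform on the unit sphere of $\mathbb R^d$;*

*(ii) a deterministic set $S$ of $r$ indices, and deterministic variances with $\omega_j\in[1/\Delta,1]$ on $S$ and $\omega_j=0$ off $S$;*

*(iii) data $Y=AU^*$, where row $j$ of $U^*$ is $\sqrt{\omega_j}\,Z_j$, and the $Z_j$ are uniform on the unit sphere of $\mathbb R^n$, independent of each other and of $A$.*

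We call indices in $S$ *true* and the others *spurious*. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

**Remark 1** Condition (iii) describes independent Gaussian factors, conditioned on their empirical second moments $\omega_j$. The learner is not given $S$, $r$ or the $\omega_j$.

**Remark 2** Almost surely, any $d$ columns of $A$ are independent and so reconstruct $Y$ exactly. A set of $d-1$ columns that omits some $j\in S$ almost surely cannot, because $a_j$ would have to lie in an affine hyperplane determined by the other variables. Hence $U^*$ is the only solution of $AU=Y$ with fewer than $d$ nonzero rows, and it is the optimal sparse representation. For $r\ge d$ it would not be the unique sparsest solution, so $\rho=1$ is the identifiability limit.

### 2.2 Training Dynamics

As in the analysis of Dai et al. [2021], we keep the encoder at its optimum. Define

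$$
\lambda=\frac1{\beta\gamma},\qquad p_j=\lambda w_j^2,\qquad Q=(I+A\,\mathrm{diag}[p]A^\top)^{-1},\qquad R=QY,\qquad U=\mathrm{diag}[p]A^\top R .
$$

Minimizing (1) over the encoder means is a ridge regression. The optimal means of latent $j$ across the samples form the row $\sqrt n\,U_j/w_j$, and the residual is $Y-AU=R$. The optimal encoder variance and the mean square of the encoder mean are

$$
s_j=\frac1{1+p_j},\qquad m_j=\frac{\|U_j\|^2}{w_j^2}.
$$

Up to an additive constant, $\mathcal L/\beta$ then equals

$$
L(w,\gamma)=\lambda\,\mathrm{tr}(Y^\top QY)+\sum_{j}\log(1+p_j)-\frac d\beta\log\lambda . \tag{3}
$$

We train the gates and $\log\gamma$ simultaneously by gradient flow:

$$
\frac{dw}{dt}=-\frac14\nabla_wL,\qquad \frac{d\log\gamma}{dt}=-\frac\eta d\,\frac{\partial L}{\partial\log\gamma}. \tag{4}
$$

The factor $1/4$ fixes the unit of time, and $\eta$ is the relative learning rate of $\gamma$. We start from $\gamma(0)=\gamma_0$ and gates with $w_j^2(0)\in[\nu,2\nu]$, where $\nu>0$ is arbitrary.

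## 3 When Does Learning $\gamma$ Produce an Optimal Sparse Representation?

### 3.1 Global Convergence Below the Threshold

**Theorem 2** *Fix $\rho$, $M$, $\nu$ and $\beta<\beta_c(\rho)$. There is a $\bar\gamma$ such that, for every $\gamma_0\ge\bar\gamma$ and every $\Delta$, there are constants $\eta_0>0$ and $n_0$ with the following property. If $n\ge n_0$, then w.h.p. every trajectory of (4) with $0<\eta\le\eta_0$, initialized as above, satisfies the following as $t\to\infty$:*

*(a) $\gamma\to0$, $U\to U^*$, and $w_j^2\to\omega_j$ for every $j$.*

*(b) For $j\in S$, $s_j\to0$. For $j\notin S$, $s_j\to1$ and $m_j\to0$.*

Thus reconstruction becomes exact, and the posterior of every spurious latent converges to the prior. None of $\bar\gamma,\eta_0,n_0$ depends on $d$. In particular $n$ may be far smaller than $r$, so the samples need not span the subspace that is recovered.

### 3.2 On the Sharpness of the Threshold

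**Theorem 3** *Fix $\rho$, $M$, $\nu$ and $\beta>\beta_c(\rho)$. For every sufficiently large $\gamma_0$ there are a $\Delta$, a profile with at most three distinct nonzero variances, and an $\eta_0>0$ with the following property. If $n/d\to\infty$, then w.h.p. every trajectory of (4) with $0<\eta\le\eta_0$, initialized as above, has $\inf_t\gamma(t)>0$. Moreover, $s_j\to1$ and $U_j\to0$ for a fixed positive fraction of the true indices.*

It is useful to rewrite (2) as

$$
\frac1{\beta_c(\rho)}=\rho+\frac{(1-\sqrt{1-\rho})^2}{2}=\rho+\max_{x\ge0}\Big[\frac{x}{1-\rho+2x}-x\Big]. \tag{5}
$$

The maximum is attained where $1-\rho+2x=\sqrt{1-\rho}$. The function $\beta_c$ decreases continuously from $\infty$ to $2/3$, and equals $1$ at $\rho=2\sqrt2-2$.

By (5), $\beta_c(\rho)<1/\rho$. The condition $\beta<d/r$ from Dai et al. [2021] is therefore accurate to first order for small $\rho$, but it is never sufficient. Between the two thresholds the energy is unbounded below at $U^*$, yet training can end in partial posterior collapse.

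### 3.3 High-Level Intuition Behind Theorems 2 and 3

Define the *score* of latent $j$ and the normalized residual by

$$
y_j=\lambda\|a_j^\top R\|^2,\qquad e=\lambda\|R\|_F^2/d .
$$

Let $\ell_j=\log w_j^2$, and let primes denote derivatives in the rescaled time $\tau=\int_0^t\lambda$. Then (4) becomes

$$
\ell_j'=y_j-s_j,\qquad \lambda'=\eta f,\qquad f\triangleq\frac1\beta-e-\frac1d\sum_j(1-s_j). \tag{6}
$$

A closed gate ($p_j\approx0$) therefore grows when its score exceeds one.

Suppose that $xd$ true gates of equal variance are closed, the other true gates are fully open, and all spurious gates are closed. A spurious column points in a random direction, so its score is about $e$. A missing true column also detects its own signal, and its score is about $e(1-\rho+2x)/x$. The missing gates start to grow once $e$ reaches $x/(1-\rho+2x)$, well before the spurious gates do. But $\gamma$ stops decreasing when $e$ reaches $1/\beta-\rho+x$. Requiring the first event to precede the second for every $x$ gives (5).

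A proof must overcome two obstacles. First, the gates depend on $A$, so the score formulas must hold for all gate values at once. Second, a gate that has been closed for time $\tau$ is exponentially small in $\tau$ and needs a comparable time to reopen. During this delay $e$ overshoots, however small $\eta$ is. We control the overshoot with a potential that weights the closed true gates by their rank.

## 4 Freezing $\gamma$ or Bounding the Gradients

Since the learned $\gamma$ tends to zero, one might simply fix it near zero. The next result shows that this fails from initial gates covered by Theorem 2.

**Theorem 4** *Fix $\rho$ and $M$, and let $\nu$ be a sufficiently large constant. Draw the $w_j^2(0)$ independently and uniformly from $[\nu,2\nu]$. For any $n$, $\beta$ and variances, w.h.p. there is an instance-dependent $\gamma_1>0$ such that the following holds for (4) with $\eta=0$ and any fixed $\gamma\le\gamma_1$. For all large $t$ we have $\|R\|_F=O(\gamma)$, and at least $d$ rows of $U$ are bounded away from zero, uniformly in $\gamma$. In addition, $U_j\to0$ for some true index $j$.*

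This matches the pattern that Dai et al. [2021] observed on images: a frozen $\gamma$ reconstructs well but uses too many latents.

Next consider a deterministic autoencoder with the same dictionary and the objective

$$
g\big(\|Y-AU\|_F^2\big)+\sum_jh(\|U_j\|). \tag{7}
$$

**Proposition 5** *Let $g$ be arbitrary. Let $h$ be continuously differentiable on $[0,\infty)$, with $h'>0$ on some interval $(0,t_0)$. Suppose that $h'(0)=0$ or $\rho(2-\rho/M)>1$. If $\max_j\omega_j$ is below a constant depending on $h,\rho,M$, then for any $n$, w.h.p. $U^*$ is not even a local minimizer of (7).*

The curve $\rho(2-\rho/M)=1$ is the known large-block threshold of the group lasso [Donoho et al., 2013], and it tends to $\rho=1/2$ as $M$ grows. The proposition only records that a finite slope at zero inherits this limitation. The VAE energy, by contrast, is a single objective for which Theorem 2 applies to every $\Delta$.

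## 5 Conclusion

For gated random dictionaries, we have determined when VAE training yields an optimal sparse representation.

- With a learned $\gamma$, gradient flow succeeds below the explicit curve (2) and can collapse above it. Taking $\beta\le2/3$ removes the obstruction for every identifiable dimension ratio.
- Freezing $\gamma$ near zero can trap the same flow at any dimension ratio, and bounding the gradients can nearly double the ambient dimension required.

These results do not cover deep nonlinear decoders or learned dictionaries. They also assume an optimal encoder, continuous time and a small learning rate for $\gamma$. We leave the boundary case $\beta=\beta_c(\rho)$ open.

# Supplementary Material

## 6 Proof of Technical Results

### 6.1 Preliminaries

For matrices, $\|\cdot\|$ is the operator norm. Constants $C$ may change from line to line and depend only on $\beta,\rho,M,\nu$, unless stated otherwise. Subscripts indicate further dependence, and $C_K$ may also depend on $\lambda_0=1/(\beta\gamma_0)$. The dimension $d$ is always taken sufficiently large.

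We use two standard facts.

**(F1)** The singular values of a standard Gaussian $m\times k$ matrix, $m\ge k$, lie within $\sqrt m\pm(\sqrt k+u)$, except with probability at most $2\exp(-u^2/2)$ [Davidson and Szarek, 2001].

**(F2)** A function that is $L$-Lipschitz in the Euclidean norm on a finite product of unit spheres of $\mathbb R^m$, $m\ge3$, deviates from its median by more than $u$ with probability at most $C_0\exp(-mu^2/(C_0L^2))$, where $C_0$ is absolute [Ledoux, 2001].

We can write $A$ as a matrix with independent $\mathcal N(0,1/d)$ entries times a diagonal matrix that is w.h.p. $I+o(1)$. By (F1) and a union bound over $J$, there are constants $\alpha_0,\sigma>0$ such that w.h.p.

$$
\|A\|\le C,\qquad\|Y\|_F^2\le Cd,\qquad\sigma_{\min}(A_{S\cup J})\ge\sigma\quad\text{whenever }|J|\le3\alpha_0d. \tag{8}
$$

We work on this event.

The derivative of $\mathrm{tr}(Y^\top QY)$ with respect to $p_j$ is $-\|a_j^\top R\|^2$. Also $m_j=p_jy_j$, and

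$$
F\triangleq\lambda\,\mathrm{tr}(Y^\top QY)+\sum_j\log(1+p_j)=de+\sum_jm_j+\sum_j\log(1+p_j).
$$

Hence $\partial L/\partial\ell_j=p_j(s_j-y_j)$ and $\partial L/\partial\log\lambda=-df$. This proves (6), together with the energy identity

$$
F(\tau)+\int_0^\tau\Big[\sum_jp_j(y_j-s_j)^2+\frac{d\eta f^2}\lambda\Big]=F(0)+\frac d\beta\log\frac{\lambda(\tau)}{\lambda_0},\qquad F(0)\le C\lambda_0d. \tag{9}
$$

Since $F\ge0$, (9) bounds $\lambda$ below. Since $f\le1/\beta$, $\lambda$ grows at most exponentially in $t$, and (9) then bounds $w$ on finite intervals. So the flow exists for all time, no gate reaches zero, and $\tau\to\infty$. Tracking logarithms of small weights is familiar from work on diagonal linear networks [Pesme and Flammarion, 2023].

We measure the number of active spurious latents by

$$
N=\sum_{j\notin S}(1-s_j).
$$

**Lemma 6** *Let $Y=AU^*$ for any $U^*$ supported on $S$, and let $p$ satisfy $N\le\alpha_0d$. Then*

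$$
\|U-U^*\|_F\le C\|R\|_F,\qquad E\triangleq de+\sum_{j\notin S}m_j\le C\sum_{j\in S}y_j .
$$

*Proof.* The set $J=\{j\notin S:p_j>1\}$ has at most $2N$ elements. On the remaining spurious indices $J'$ we have $\|U_{J'}\|_F\le\|A^\top R\|_F$. Since

$$
A_{S\cup J}(U-U^*)_{S\cup J}=-R-A_{J'}U_{J'},
$$

the first bound follows from (8). Next, $\|R\|_F^2=\langle A^\top R,U^*-U\rangle$. Moving the spurious rows to the left gives

$$
E=\lambda\sum_{j\in S}\langle a_j^\top R,U_j^*-U_j\rangle\le C\Big(\sum_{j\in S}y_j\Big)^{1/2}E^{1/2}.\qquad\blacksquare
$$

### 6.2 A Uniform Law for the Scores

For $p\in[0,\infty)^\kappa$, define $c\in(0,1]$, $k_j$ and $\bar e$ by

$$
k_j=\frac1{1+cp_j},\qquad c+\frac1d\sum_j(1-k_j)=1,\qquad\bar e\Big(c+\frac1d\sum_jk_j(1-k_j)\Big)=\frac{c^2}d\sum_j\omega_jk_j^2. \tag{10}
$$

The left side of the middle equation increases in $c$ with slope at least one, so $c$ is unique. Note that $k_j\ge s_j$. For a single $p$, this is the usual resolvent fixed point [Silverstein and Bai, 1995]. We need the corresponding approximation simultaneously for all $p$.

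**Lemma 7** *For any $B,\epsilon,\delta>0$ there is an $n_0$ such that the following holds w.h.p. when $n\ge n_0$. Every $p$ with $\sum_j\log(1+p_j)\le Bd$ and $c\ge\epsilon$ satisfies*

$$
\Big|\frac{\|R\|_F^2}d-\bar e\Big|+\frac1d\sum_j\Big|\|a_j^\top R\|^2-k_j^2(c^2\omega_j+\bar e)\Big|\le\delta .
$$

*Proof.* Put

$$
q(p)=\frac1d\mathrm{tr}(Y^\top QY),\qquad q_0(p)=\mathbb E[q(p)\,|\,A]=\frac1d\sum_j\omega_ja_j^\top Qa_j,\qquad\bar q(p)=\frac1d\sum_j\omega_jck_j .
$$

*Step 1: values.* We show that $|q-\bar q|$ is uniformly smaller than any given $\delta'$ on the set $\sum_j\log(1+p_j)\le B'd$, where $B'=B+2M$.

Round the entries of $p$ down and up to the grid $\{0,h,2h,\dots,P,\infty\}$, obtaining $p^-$ and $p^+$. At infinite entries, define $Q$ as a monotone limit. Then $q(p^+)\le q(p)\le q(p^-)$.

At most $B'd/\log P$ entries of $p$ exceed $P$. Moving these from $P$ to $\infty$ changes $Q$ by a matrix of at most that rank and of norm at most one. Moving the other entries changes $Q$ by at most $Ch$ in norm. Hence

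$$
q_0(p^-)-q_0(p^+)\le C(h+B'/\log P).
$$

The same bound holds for $|\bar q(p)-\bar q(p^-)|$. Indeed, the equation for $c$, and hence $c$ itself, changes by at most this amount, while $ck_j\in[0,1]$ is 1-Lipschitz in each of $c$ and $p_j$. We fix $h$ small and $P$ large. It remains to treat the $\exp(O(d))$ grid points.

Given $A$, the function $\sqrt q$ is $C/\sqrt d$-Lipschitz in the rows $Z_j$. By (F2), any fixed deviation of $q$ from $q_0$ has probability $\exp(-\Omega(nd))$. A union bound over the grid succeeds once $n\ge n_0$.

For $p\in[0,P]^\kappa$, the function $q_0$ is $C_P/\sqrt d$-Lipschitz in $A$ on the set $\|A\|\le C$. Applying (F2) to a Lipschitz extension gives deviation probabilities $\exp(-\Omega(d^2))$ around its median. So it suffices to show that $\mathbb E|q_0-\bar q|\to0$ uniformly over such $p$.

Let $Q_{-j}$ be $Q$ with $p_j$ set to zero. Put $\hat c_j=a_j^\top Q_{-j}a_j$ and $\hat c=\mathrm{tr}(Q)/d$. The Sherman–Morrison formula gives

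$$
Qa_j=\frac{Q_{-j}a_j}{1+p_j\hat c_j}. \tag{11}
$$

Since $a_j$ is independent of $Q_{-j}$ and $|\mathrm{tr}\,Q-\mathrm{tr}\,Q_{-j}|\le1$, we have $\mathbb E|\hat c_j-\hat c|\le Cd^{-1/2}$. The identity $\hat c+\frac1d\sum_jp_ja_j^\top Qa_j=1$ then shows that $\hat c$ solves the equation for $c$ up to an error of mean $C_Pd^{-1/2}$. Therefore $\mathbb E|\hat c-c|\le C_Pd^{-1/2}$, and (11) gives the same bound for $\mathbb E|q_0-\bar q|$.

*Step 2: derivatives.* Implicit differentiation of (10) gives

$$
\frac{\partial c}{\partial p_j}=-\frac{ck_j^2}{d+\sum_ip_ik_i^2},\qquad\frac{\partial\bar q}{\partial p_j}=-\frac{k_j^2(c^2\omega_j+\bar e)}d .
$$

For $\chi\in\{0,1\}^\kappa$, consider the path $p_j(u)=p_j+u\chi_j(1+p_j)$, $0\le u\le1$. It stays in the set covered by Step 1.

The matrix $G=A\,\mathrm{diag}[\chi_j(1+p_j)]A^\top$ satisfies $G\preceq CQ^{-1}$ along the path. So the second derivative of $q$, which is $\frac2d\mathrm{tr}(Y^\top QGQGQY)$, is at most $C$.

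Along the path, $c(1+p_j)k_j\le1$, so $|dc/du|\le\kappa/d$. Thus $c\ge\epsilon/2$ for $u\le\epsilon/(4M)$. On this range, $\bar e$ and the derivatives of $\log k_j$ and $\bar e$ are bounded by $C_\epsilon$, and $(1+p_j)k_j^2\le2/\epsilon$. Hence the second derivative of $\bar q$ is bounded by $C_\epsilon$.

Taylor's formula now bounds the derivative of $q-\bar q$ at $u=0$ by $2\delta'/u+C_\epsilon u$. Take $u=\sqrt{\delta'}$. Choose $\chi$ to select first the positive and then the negative partial derivatives of $q-\bar q$. This gives

$$
\frac1d\sum_j(1+p_j)\Big|\|a_j^\top R\|^2-k_j^2(c^2\omega_j+\bar e)\Big|\le C_\epsilon\sqrt{\delta'} .
$$

Finally, $\|R\|_F^2=dq-\sum_jp_j\|a_j^\top R\|^2$, while (10) gives $d\bar e=d\bar q-\sum_jp_jk_j^2(c^2\omega_j+\bar e)$. The lemma follows for small $\delta'$. $\blacksquare$

### 6.3 The First Stage of Training

Assume $\beta<\beta_c(\rho)$. Fix $\alpha\in(0,\alpha_0]$ so small that

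$$
\epsilon\triangleq1-\rho-2\alpha>0,\qquad\mu\triangleq\frac1\beta-\frac1{\beta_c(1-\epsilon)}>0 .
$$

Whenever $N\le\alpha d$, equations (6) and (10) give

$$
c\ge\epsilon+\frac1d\sum_{j\in S}k_j,\qquad f\ge\frac1\beta-1+\epsilon+\frac1d\sum_{j\in S}s_j-e. \tag{12}
$$

For $K\ge2$, let $B=1+\beta^{-1}\log(K/\lambda_0)$ and $T=64KB/(\epsilon\mu)^2$. Put $b_j=\lambda c^2\omega_jk_j^2$ on $S$ and $b_j=0$ off $S$. Define errors $\xi_j$ by

$$
y_j=b_j+k_j^2e+\xi_j .
$$

For any $\delta>0$ and sufficiently large $n$, Lemma 7 and (10) show that w.h.p. every state with $\lambda\le K$, $F\le Bd$ and $N\le\alpha d$ satisfies

$$
\frac1d\sum_j|\xi_j|\le\delta,\qquad\frac1d\sum_{j\in S}b_j\ge e\Big(c+\frac1d\sum_{j\in S}k_j(1-k_j)\Big)-\delta. \tag{13}
$$

**Lemma 8** *Let $\lambda_0$ be below a constant depending only on $\beta,\rho,M,\nu$, and let $K\ge2$. There are $\delta,\eta_0>0$ such that, if (13) holds at all such states and $0<\eta\le\eta_0$, then:*

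*(i) $\lambda$ first reaches $K$ at a time $\tau_1\le T/\eta$, and $N<\alpha d$ on $[0,\tau_1]$.*

*(ii) All but at most $\alpha d/2$ spurious indices satisfy $\ell_j(\tau_1)\le-\epsilon\tau_1/4$.*

*Apart from (13), the only property of $Y$ needed is $\|Y\|_F^2\le Cd$.*

*Proof.* Let $\tau_1\in(0,\infty]$ be the first time at which $\lambda=K$ or $N=\alpha d$. Set $\tau_0=\lambda_0^2/\eta$. On $[0,\tau_0]$ we have $\lambda\le\lambda_0(1+\lambda_0/\beta)$, so (9) gives

$$
N\le F\le C\lambda_0d\qquad\text{on }[0,\tau_0]. \tag{14}
$$

For small $\lambda_0$, it follows that $\tau_1>\tau_0$ and $F(0)\le d$. Before $\tau_1$, both $F$ and the integral in (9) are at most $Bd$. We also have $\lambda\ge\lambda_0\exp(-\beta)$ and $e\le CK$. Below we choose $\delta$ small first and $\eta$ small afterwards.

*Step 1: training cannot stall.* Let $\bar s=\frac1d\sum_Ss_j$. By (12) and (13),

$$
\frac1d\sum_Sy_j\ge e\Big(c+\frac1d\sum_Sk_j\Big)-2\delta\ge e(\epsilon+2\bar s)-2\delta .
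$$

By (12) and by (5) evaluated at $1-\epsilon$,

$$
e\ge\frac{\bar s}{\epsilon+2\bar s}+\mu-f .
$$

Since $\epsilon\le\epsilon+2\bar s\le2$, these two bounds combine to give

$$
\frac1d\sum_S\ell_j'\ge\epsilon\mu-2|f|-2\delta .
$$

Now $\sum_S\ell_j\le F-r\log\lambda\le C_Kd$. Also, (9) and Cauchy–Schwarz give $\int_0^\tau|f|\le\sqrt{\tau KB/\eta}$. For $\delta\le\epsilon\mu/4$, integration yields

$$
\epsilon\mu\tau/2\le C_K+2\sqrt{\tau KB/\eta}\qquad\text{for all }\tau<\tau_1 .
$$

Hence $\tau_1\le T/\eta$ when $\eta$ is small.

*Step 2: the time average of $e$ stays below one.* Let $D=\{j\in S:w_j^2<\delta/K\}$ be the set of closed true gates. On $D$ we have $k_j\ge1-\delta$. Put

$$
x=\frac{|D|}d,\qquad\bar k=\frac1d\sum_{S\setminus D}k_j,\qquad\iota=\frac1d\sum_{S\setminus D}|y_j-s_j| .
$$

On $S\setminus D$, $p_j$ is bounded below by a positive constant. So (9) gives $\int_0^\tau\iota\le C_{K,\delta}\sqrt\tau$.

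For $j\in S\setminus D$, the inequality $s_j\le k_j$ gives $b_j\le k_j-k_j^2e+|y_j-s_j|+|\xi_j|$. Subtract these terms in (13), and use $c\ge\epsilon+(1-\delta)x+\bar k$. This gives

$$
\frac1d\sum_Db_j\ge e(\epsilon+x)+\bar k(2e-1)-\iota-C_K\delta. \tag{15}
$$

For $j\in S$ let $z_j=\min\{0,\ell_j-\log(\delta/K)\}$, and sort these numbers as $z_{(1)}\le\dots\le z_{(r)}$. With $\Psi(u)=u/(\epsilon+u)$, define the potential

$$
V=\sum_{i=1}^r\Big[\Psi\Big(\frac id\Big)-\Psi\Big(\frac{i-1}d\Big)\Big]z_{(i)} .
$$

It is locally Lipschitz in time, with $V\le0$ and $V(0)\ge-C$. At almost every time, $V'$ is a weighted sum of the $\ell_j'$ over $j\in D$. The weights sum to $\Psi(x)$, and by concavity each lies between $\Psi'(x)/d$ and $1/(\epsilon d)$.

On $D$ we have $\ell_j'\ge b_j+e-1-|\xi_j|-C_K\delta$, with $b_j\ge0$. Therefore

$$
V'\ge\Psi(x)(e-1)+\Psi'(x)\,\frac1d\sum_Db_j-C_K\delta .
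$$

There are two cases.

- If $e\ge1/2$, use (15) and the identity $\Psi'(x)(\epsilon+x)=1-\Psi(x)$. This gives $V'\ge e-\Psi(x)-\iota/\epsilon-C_K\delta$.
- If $e<1/2$, drop the $b_j$. This gives $V'\ge e-(1+\Psi(x))/2-C_K\delta$.

Since $\epsilon+x\le1$, we have $\Psi(x)\le1-\epsilon$. In both cases, then,

$$
e-1\le V'-\epsilon/2+\iota/\epsilon+C_K\delta .
$$

Integrate, take $\delta$ small, and then take $\eta$ small so that $\tau_0$ is large. We obtain

$$
\int_0^\tau(e-1)\le-\frac{7\epsilon}{16}\tau\qquad\text{for }\tau_0\le\tau\le\tau_1. \tag{16}
$$

*Step 3: most spurious gates stay closed.* Discard the spurious indices for which

$$
\int_0^{\tau_0}(1-s_j)>\frac{\epsilon\tau_0}{16}\qquad\text{or}\qquad\int_0^{\tau_1}|\xi_j|>\frac{\epsilon\tau_0}{16}.
$$

By (14), at most $C\lambda_0d$ indices meet the first condition. By (13) and Step 1, at most $16\delta Td/(\epsilon\lambda_0^2)$ meet the second. For small $\lambda_0$ and $\delta$, each count is at most $\alpha d/4$.

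A remaining spurious index has $\ell_j'\le e-1+|\xi_j|+(1-s_j)$, and $1-s_j\le\lambda\exp(\ell_j)$. By (16),

$$
\ell_j(\tau)\le C-\frac{5\epsilon}{16}\tau+K\int_{\tau_0}^\tau\exp(\ell_j)\qquad\text{on }[\tau_0,\tau_1].
$$

As long as $\ell_j\le-\epsilon\tau/4$, the last term is at most one when $\tau_0$ is large, and the display then gives $\ell_j<-\epsilon\tau/4$. By continuity this bound holds on all of $[\tau_0,\tau_1]$. Consequently

$$
N\le\alpha d/2+\kappa K\exp(-\epsilon\tau_0/4)<\alpha d
$$

on that interval, and so $\lambda(\tau_1)=K$. $\blacksquare$

### 6.4 Proof of Theorem 2

Here $C$ may also depend on $\Delta$. We choose $\lambda_0$ small, then $K$ large, then $\delta$ as in Lemma 8, and finally $n_0$ large and $\eta_0$ small. Since $\lambda'\le\eta/\beta$, we have $\tau_1\ge\beta K/(2\eta)$.

Let $\tau_2\in(\tau_1,\infty]$ be the first time after $\tau_1$ at which

$$
N=\alpha d\qquad\text{or}\qquad\lambda=\tfrac12\big[K+\eta\mu(\tau-\tau_1)\big].
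$$

We show that $\tau_2=\infty$, and then identify the limit.

*Step 1: the residual is small on average after $\tau_1$.* Call $j\in S$ *fitted* if $\|U_j-U_j^*\|^2\le\omega_j/4$. By Lemma 6, at most $Cde/\lambda$ true indices are not fitted. A fitted index has $p_j^2y_j=\lambda\|U_j\|^2\ge\lambda\omega_j/4$, and hence

$$
s_j\le\frac1{p_j}\le\frac{y_j}4+\frac4{\lambda\omega_j}.
$$

On $[\tau_1,\tau_2)$ we have $\lambda\ge K/2$ and $de\le C\sum_Sy_j$. For large $K$ this gives $\sum_Ss_j\le\frac12\sum_Sy_j+Cd/\lambda$. With $\Sigma=\sum_S\ell_j$, equation (6) and Lemma 6 yield

$$
E/C\le\Sigma'+Cd/\lambda. \tag{17}
$$

At $\tau_1$ we have $f\ge0$, so $e\le1/\beta$. Thus at most $Cd/K$ true indices are not fitted at that time. For these, $\ell_j'\ge-1$ gives $-\ell_j(\tau_1)\le\tau_1+C$. For the fitted ones, $-\ell_j=\log(m_j/\|U_j\|^2)\le m_j+C$. Hence

$$
-\Sigma(\tau_1)\le Cd\tau_1/K+C_Kd .
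$$

On $[\tau_1,\tau_2)$ we have $1\le\lambda\le\lambda_0+\tau/\beta$, so (9) gives $\Sigma\le F\le C_Kd\log\tau$. Also

$$
\int_{\tau_1}^{\tau_2}\frac{1}{\lambda\tau}\le\int_0^\infty\frac{2\,du}{(K+\eta\mu u)(\beta K/(2\eta)+u)}\le\frac CK .
$$

Divide (17) by $\tau$ and integrate by parts. For small $\eta$, we obtain

$$
\int_{\tau_1}^{\tau_2}\frac E\tau\le\frac{Cd}K+C_Kd\,\frac{\log\tau_1}{\tau_1}\le\frac{Cd}K. \tag{18}
$$

*Step 2: $\tau_2=\infty$.* By (12), $f\ge\mu-e$. By (18), $\int_{\tau_1}^\tau e\le C\tau/K$. Since $\eta\tau_1\le T$,

$$
\lambda(\tau)\ge K-CT/K+\eta(\mu-C/K)(\tau-\tau_1).
$$

For fixed $\lambda_0$ we have $T/K=O(\log K)$. So for large $K$ the second stopping condition never occurs.

Next, $\sum_jy_j\le CE$. By (18), all but $Cd/K\le\alpha d/4$ spurious indices satisfy $\int_{\tau_1}^{\tau_2}y_j/\tau\le\epsilon/16$. If such an index also satisfies Lemma 8(ii), then

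$$
\ell_j(\tau)\le-\frac{\epsilon\tau_1}4-(\tau-\tau_1)+\frac{\epsilon\tau}{16}+\int_{\tau_1}^\tau(1-s_j)\le-\frac{3\epsilon}{16}\tau+\int_{\tau_1}^\tau\lambda\exp(\ell_j).
$$

Since $\lambda\le\lambda_0+\tau/\beta$, the continuity argument of Lemma 8 gives $\ell_j\le-\epsilon\tau/8$. Therefore

$$
N\le3\alpha d/4+\kappa(\lambda_0+\tau/\beta)\exp(-\epsilon\tau/8)<\alpha d
$$

for small $\eta$. The first stopping condition never occurs either.

*Step 3: the limit.* Now fix the instance and let $\tau\to\infty$. Then $\lambda$ grows linearly in $\tau$, so $\gamma\to0$, and (9) gives $F=O(\log\lambda)$. By Lemma 6, $\|U-U^*\|_F^2\le CF/\lambda\to0$.

For $j\in S$ we have $m_j\le F$, and so

$$
p_j=\frac{\lambda\|U_j\|^2}{m_j}\to\infty,\qquad y_j=\frac{m_j^2}{\lambda\|U_j\|^2}\to0 .
$$

Thus $s_j\to0$. The equation $\frac{d}{dt}w_j^2=\|U_j\|^2/w_j^2-(1-s_j)$ then gives $w_j^2\to\omega_j$.

Lemma 6 now gives $E\to0$. For every $j\notin S$, including those discarded earlier, it follows that $m_j\to0$ and

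$$
y_j=s_j(y_j+m_j)\le2Es_j .
$$

Eventually, therefore, $\ell_j'\le-s_j/2$. So $w_j$ is bounded, $s_j$ is at least a constant multiple of $1/\tau$, and $w_j\to0$.

This implies $\lambda s_j=1/(\lambda^{-1}+w_j^2)\to\infty$. Hence eventually

$$
(\log p_j)'\le-\frac{s_j}2+\frac\eta{\beta\lambda}\le-\frac{s_j}4 .
$$

So $p_j\to0$ and $s_j\to1$. $\blacksquare$

### 6.5 Proof of Theorem 3

*The instance.* For $\rho'\in(0,1)$, let $x\in(0,\rho')$ be the maximizer in (5) at $\rho'$. Put $\rho_1=\rho'-x$ and $c_*=1-\rho_1$. Taking $\rho'$ slightly above the point where $\beta_c$ equals $\beta$, we can arrange that

$$
\rho'<\rho,\qquad\beta_c(\rho')<\beta<\beta_c(\rho_1).
$$

By (5), the inequality $\beta_c(\rho')<\beta$ reads $1/\beta-\rho_1<x/(c_*+x)$. So there is a $\chi>0$ with

$$
\chi c_*(c_*+x)<1,\qquad\chi c_*x>1/\beta-\rho_1. \tag{19}
$$

Split $S$ into $S_1,S_2,S_3$ with $|S_1|/d\to\rho_1$ and $|S_2|/d\to x$. Give these sets variances $1$, $\vartheta$ and $\vartheta^2$. We choose $K$ large, then $\vartheta$ small, then $\eta$ small.

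Apply Sections 6.1 and 6.3 with $S_1$ and $\rho_1$ in place of $S$ and $\rho$. Setting $b_j=0$ on $S_2\cup S_3$ changes (13) by at most $K\vartheta$. So Lemma 8 applies: $\lambda$ reaches $K$ at a time $\tau_1\le T/\eta$, and until then $N=\sum_{j\notin S_1}(1-s_j)<\alpha d$.

*Bounds on individual scores.* Suppose $N\le\alpha d$. We have

$$
\hat c_j=\min_u\Big\{\Big\|a_j-\sum_{i\ne j}u_ia_i\Big\|^2+\sum_{i\ne j}\frac{u_i^2}{p_i}\Big\}.
$$

Split the indices as in Lemma 6. By (8), $a_j$ has distance at least $\sigma$ from the span of the other columns in $S_1\cup J$. Coefficients on $J'$ cost at least their squared norm. Hence $c_0\le\hat c_j\le1$ for a constant $c_0>0$.

Since $n/d\to\infty$, (F1) shows that the Gram matrix of the $Z_j$, $j\in S$, is $I+o(1)$ in operator norm. So $\|Y\|\le C$, and $YY^\top\succeq\frac12a_ja_j^\top$ for $j\in S_1$. By (11),

$$
y_j\ge\tfrac12c_0^2\lambda s_j^2\quad(j\in S_1),\qquad y_j\le C\lambda s_j^2\|Q_{-j}Y\|^2\quad(\text{all }j). \tag{20}
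$$

The upper bound makes $\ell_j'$ negative when $w_j^2$ exceeds a constant. So $w_j^2\le C$ on $[0,\tau_1]$.

Let $c_1=c_0^2/8$. The lower bound gives $\ell_j'\ge s_j$ whenever $j\in S_1$, $w_j^2\le c_1$ and $\lambda\ge1/c_1$.

Finally, apply Lemma 6 to a single vector $A_{S_1}u$. Its coefficient vector has norm at most $C\|u\|$, and its residual has norm at most $C\|u\|/\min_{S_1}p_j$. Hence, if $w_j^2\ge c_1$ on $S_1$,

$$
\|QA_{S_1}\|\le C/\lambda, \tag{21}
$$

and the same holds for each $Q_{-j}$ with $j\notin S_1$.

*Entering a trap.* Let $\tau_*=\beta K/(2\eta)$. On $[\tau_1-\tau_*,\tau_1]$ we have $K/2\le\lambda\le K$. At the start of this interval, every gate has $\ell_j\ge-C-T/\eta$.

For $j\in S_1$, (20) gives $\ell_j'\ge K/C$ while $w_j^2\le1/K$. So $w_j^2$ reaches $1/K$ within time $O(\eta^{-1}\log K)$. It reaches $c_1$ within a further time $C_K$, and stays at or above $c_1$. All of this happens in the first half of the interval.

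In the second half, (20) and (21) give, for $j\notin S_1$,

$$
y_j\le Cs_j^2(1/K+K\vartheta)\le s_j/2 .
$$

Thus $\ell_j'\le-1/(CK)$ there, and $p_j(\tau_1)<1/K$ for small $\eta$. So at time $\tau_1$ the state lies in

$$
\mathcal R=\big\{K/2\le\lambda\le\chi/\vartheta,\quad w_j^2\ge c_1\text{ on }S_1,\quad p_j\le1/K\text{ off }S_1\big\}.
$$

*The trap is invariant.* In $\mathcal R$ we have $N\le\kappa/K\le\alpha d$. Let $\Pi$ be the orthogonal projector onto the complement of the span of $A_{S_1}$. Then $\|Q-\Pi\|\le C/K$ by (8). Together with (21), this gives

$$
\big\|\sqrt\lambda\,R-\sqrt{\lambda\vartheta}\,\Pi A_{S_2}Z_{S_2}\big\|\le CK^{-1/2}.
$$

The columns outside $S_1$ are independent of $\Pi$. By (F2) and a union bound, w.h.p.

$$
\tfrac1d\|\Pi A_{S_2}\|_F^2=c_*x+o(1),\qquad\max_{j\notin S_1}\|a_j^\top\Pi A_{S_2}\|^2\le c_*^2+c_*x+o(1).
$$

Here $c_*^2$ is the contribution of column $j$ itself when $j\in S_2$. Throughout $\mathcal R$, therefore,

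$$
f=\frac1\beta-\rho_1-\lambda\vartheta c_*x+O(K^{-1/2}),\qquad y_j\le\chi c_*(c_*+x)+O(K^{-1/2})\quad(j\notin S_1).
$$

Since $1/\beta>\rho_1$, we have $f>0$ at $\lambda=K/2$. By (19), $f<0$ at $\lambda=\chi/\vartheta$. Again by (19), $(\log p_j)'=y_j-s_j+\eta f/\lambda$ is below a negative constant for $j\notin S_1$. Gates in $S_1$ increase when $w_j^2=c_1$.

So the flow never leaves $\mathcal R$. Hence $\gamma$ is bounded below, and $p_j\to0$ for all $j\notin S_1$. In particular, $s_j\to1$ and $U_j\to0$ on $S_2$. $\blacksquare$

### 6.6 Proof of Theorem 4

Here $C$ depends only on $\rho$ and $M$. Put $v_j=w_j^2$ and $\Lambda=\lambda R=(\lambda^{-1}I+A\,\mathrm{diag}[v]A^\top)^{-1}Y$. Then

$$
\frac{dv_j}{dt}=m_j-(1-s_j),\qquad U_j=v_ja_j^\top\Lambda,\qquad\sum_jm_j\le\mathrm{tr}(Y^\top\Lambda).
$$

Fix $u>0$ with $(1-3u)M>1$.

*A trap.* Let $\delta_0$ be the least Frobenius error in reconstructing $Y$ from $d-1$ columns that omit a true index. Let $\sigma_0$ be the least singular value among all $d\times d$ submatrices of $A$. Both are positive by Remark 2. Set

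$$
v_*=\min\Big\{u\nu,\frac{\delta_0^2}{8\kappa}\Big\},\qquad L_0=\frac{\kappa\|Y\|_F}{v_*\sigma_0^2},\qquad\zeta=\min\Big\{\frac{\delta_0}{4L_0},\frac1{4L_0^2}\Big\},
$$

and assume $1/\lambda\le\zeta$. For $j_0\in S$, consider the region where $v_{j_0}\le\zeta$ and

$$
W_J\triangleq\sum_{j\notin J\cup\{j_0\}}v_j\ge v_*\qquad\text{for every }J\not\ni j_0\text{ with }|J|=d-1 .
$$

In this region at least $d$ gates have $v_j\ge v_*/\kappa$, so $\|\Lambda\|_F\le L_0$. Hence $\|R\|_F\le L_0/\lambda\le\delta_0/4$ and $\|U_{j_0}\|\le\delta_0/4$. By the definition of $\delta_0$,

$$
\sum_{j\notin J\cup\{j_0\}}\|U_j\|\ge\delta_0/2\qquad\text{for every such }J. \tag{22}
$$

By Cauchy–Schwarz, the corresponding sum of the $m_j$ is at least $\delta_0^2/(4W_J)$. So $W_J$ increases whenever it equals $v_*$. Also

$$
\frac{d}{dt}\log v_{j_0}=\|a_{j_0}^\top\Lambda\|^2-\frac1{\lambda^{-1}+v_{j_0}}\le-L_0^2 .
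$$

The region is therefore forward invariant, and $U_{j_0}\to0$ in it. By (22), at least $d$ rows of $U$ have norm at least $\delta_0/(2\kappa)$. It remains to show that the flow enters such a region.

*Entering the trap.* Let

$$
J_+=\{j:v_j(0)\ge\nu(1+3u)\},\qquad J_-=\{j\in S:v_j(0)\le\nu(1+u)\}.
$$

W.h.p. $|J_-|\ge ur/2$. Since $|J_+|/d\to(1-3u)M>1$, (F1) also gives $A_{J_+}A_{J_+}^\top\succeq I/C$.

Because $dv_j/dt\ge-1$, the gates in $J_+$ have $v_j\ge u\nu$ until time $t_1=\nu(1+2u)$. Until then $\sum_jm_j\le Cd/\nu$. So some $j_0\in J_-$ has $\int_0^{t_1}m_{j_0}\,dt\le C$.

If $v_{j_0}>\zeta$ throughout $[0,t_1]$, then

$$
v_{j_0}(t_1)\le C-u\nu+\frac{t_1}{\lambda\zeta}.
$$

The right side is negative when $\nu$ is a large constant and $\gamma$ is small, which is impossible. So $v_{j_0}\le\zeta$ at some time in $[0,t_1]$. At that time every $W_J$ is at least $u\nu$, since $|J_+|\ge d$ and $j_0\notin J_+$. $\blacksquare$

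### 6.7 Proof of Proposition 5

Let $\Xi$ have rows $h'(\sqrt{\omega_j})Z_j$ for $j\in S$. Suppose $U^*$ is a local minimizer of (7). Moving along $\pm H$ with $AH=0$ leaves the data term unchanged, so first-order optimality gives

$$
|\langle\Xi,H_S\rangle|\le h'(0)\sum_{j\notin S}\|H_j\|\le h'(0)\sqrt{\kappa-r}\,\|H_{S^c}\|_F. \tag{23}
$$

First take $A$ to be Gaussian. Its kernel is distributed as the column span of a standard Gaussian $\kappa\times(\kappa-d)$ matrix $G$, independent of $\Xi$. Hence

$$
\sup_{AH=0,\ H\neq0}\frac{\langle\Xi,H_S\rangle^2}{\|H_{S^c}\|_F^2}=\mathrm{tr}\big[\Xi^\top G_S(G_{S^c}^\top G_{S^c})^{-1}G_S^\top\Xi\big].
$$

Each column of $\Xi$ contributes its squared norm times a ratio of independent $\chi^2_{\kappa-d}$ and $\chi^2_{d-r+1}$ variables. This ratio converges in $L^1$ to $(M-1)/(1-\rho)$. So w.h.p. the supremum equals

$$
\Big(\frac{M-1}{1-\rho}+o(1)\Big)\|\Xi\|_F^2 .
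$$

Normalizing the columns of $A$ rescales the rows of $H$ by factors $1+o(1)$. This affects only the $o(1)$ term, because (8) gives $\|H_S\|_F\le C\|H_{S^c}\|_F$.

If $h'(0)=0$, this contradicts (23), since $\Xi\ne0$ for small variances. Otherwise, small variances make $\|\Xi\|_F^2/(r\,h'(0)^2)$ as close to one as we wish. Then (23) fails whenever $\rho(M-1)>(1-\rho)(M-\rho)$, which is equivalent to $\rho(2-\rho/M)>1$. $\blacksquare$
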